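# The Price of Infinitely Sparse Rewards in Multi-Goal RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-goal reinforcement learning, the agent is rewarded within a tolerance $\varepsilon$ of its goal. Blier and Ollivier (2021) handle this sparse reward by passing to the limit $\varepsilon\to0$, which they justify when transitions have continuous densities. We study how far this approach can go. First, even with continuous densities, the exact solution of the limit problem can do no better at a fixed tolerance than ignoring the goal. It can lose a factor exponential in the dimension. Next, no other way of taking the limit works in general. In a linear environment on the circle with $m$ actions and discount $\gamma>1/m$, *every* policy earns a vanishing fraction of the optimal return as $\varepsilon\to0$, and we characterize the attainable fractions up to a constant. The threshold $1/m$ is sharp: below it, every environment has a single policy that is nearly optimal for all small tolerances. The same obstruction appears when orienting a rigid body.

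&nbsp;

Multi-goal *reinforcement learning* (RL) trains one policy to reach many goals. *Universal Value Function Approximators* (Schaul et al., 2015) learn the values of a reward given within distance $\varepsilon$ of the goal, but they seldom observe this reward when $\varepsilon$ is small or the dimension is large. *Hindsight Experience Replay* (Andrychowicz et al., 2017) observes it more often, at the cost of a bias in stochastic environments.

Blier and Ollivier (2021), building on Blier et al. (2021), rescale the reward and let $\varepsilon$ tend to $0$. The reward becomes a Dirac measure, whose contribution to the updates is known in closed form. With continuous transition densities, they prove that this limit agrees asymptotically with the original problem (their Theorem 6 and Appendix E.3). They also observe that, without this assumption, the optimal value measure can have infinite mass once $\gamma|\mathcal A|\ge1$ (their Appendix C.3).

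The density of reaching the goal is also the objective of value density estimation (Schroecker and Isbell, 2020), C-learning and contrastive RL (Eysenbach et al., 2021, 2022). These works, like that of Schramm et al. (2022), are concerned with how to estimate values. On the choice of objective, Modirshanechi et al. (2026) show that different conventions for *when* a goal must be reached have incompatible optimal policies. We know of no earlier lower bound for the choice of *how closely* it must be reached.

A method that works at $\varepsilon=0$ returns one policy, which must then serve at whatever tolerance the task has. We ask how good such a policy can be, given exact knowledge of the environment. This paper proves the following.

- In an environment with continuous transition densities, the policy that is greedy for the exact Dirac $Q$-function can be exponentially suboptimal in the dimension, at a fixed tolerance (Theorem 1).
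- When $\gamma|\mathcal A|>1$, it can happen that every policy loses an unbounded factor as $\varepsilon\to0$. In our example we find the tradeoff between tolerances up to a constant (Theorem 2), and the exact cost for individual goals (Theorem 3).
- When the optimal value measure has finite mass, and in particular when $\gamma|\mathcal A|<1$, one policy is nearly optimal for all small tolerances. No density assumption is needed (Theorem 4).
- For a rigid body controlled by finitely many algebraic rotations, we determine exactly when such policies exist for every discount factor (Theorem 5).

## 1 Multi-Goal Reinforcement Learning at Every Tolerance

**Definition.** An environment has a standard Borel state space $\mathcal S$, a finite set $\mathcal A$ of $m\ge2$ actions, a discount $\gamma\in(0,1)$, and a goal map $\varphi\colon\mathcal S\to\mathcal G$. The goal space is a torus with the sup distance, or $\mathrm{SO}(3)$ with the Frobenius distance. We write $\lambda$ for its uniform probability measure and $\lambda(\varepsilon)$ for the measure of a ball of radius $\varepsilon$. The goal $g\sim\lambda$ is independent of the initial state $s_0$.

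A policy $\pi(a\mid h,g)$ may be randomized and may depend on the whole history $h$. Its return at tolerance $\varepsilon$, the optimal return, and its *competitive ratio* are

$$J_\varepsilon(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\,\mathbf 1_{\|\varphi(s_t)-g\|\le\varepsilon},\qquad J^*_\varepsilon=\sup_\pi J_\varepsilon(\pi),\qquad r_\varepsilon(\pi)=\frac{J_\varepsilon(\pi)}{J^*_\varepsilon}.$$

Conditioning on $(s_0,g)$ gives the value functions $V^\pi_\varepsilon$ and $V^*_\varepsilon$. Let $T_\varepsilon$ be the first time the agent is within $\varepsilon$ of the goal. We mostly use the tolerances $\varepsilon_k=m^{-k}$ for $k\ge1$, and write $r_k$ and $T_k$ for $r_{\varepsilon_k}$ and $T_{\varepsilon_k}$.

Allowing histories is only a convenience. Every policy has the same discounted occupancy measure as some stationary policy $\pi(a\mid s,g)$ (Laroche and Tachet des Combes, 2023), and hence the same return at every tolerance.

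**The infinitely sparse limit.** The optimal action-value measure $Q^*(s,a,\mathrm dg)$ of Blier and Ollivier is the limit of the iterates, started at $0$, of

$$Q(s,a,\cdot)\;\longmapsto\;\delta_{\varphi(s)}+\gamma\,\mathbb E_{s'}\sup_{a'}Q(s',a',\cdot).$$

Suppose that $\mathcal S=\mathcal G$, that $\varphi=\mathrm{Id}$, and that transitions have a continuous density $f(s'\mid s,a)$. Then $Q^*(s,a,\mathrm dg)=\delta_s(\mathrm dg)+q^*(s,a,g)\lambda(\mathrm dg)$, where $q^*$ is the unique bounded solution of

$$q^*(s,a,g)=\gamma f(g\mid s,a)+\gamma\,\mathbb E_{s'}\max_{a'}q^*(s',a',g).\tag{1}$$

This measure is the target of their $\delta$-DQN algorithm. Up to a constant factor, $q^*$ is also the optimal $Q$-function for the reward $f(g\mid s,a)$ used in contrastive RL. Averages of $f$ over small balls converge uniformly to $f$, so a policy that is greedy for $q^*$ satisfies $r_\varepsilon\to1$ as $\varepsilon\to0$.

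**The `Shift` environment.** Our main example is a variant of the `Torus` environment of Blier and Ollivier. In $\mathtt{Shift}(n,\sigma)$, we take $\mathcal S=\mathcal G=(\mathbb R/\mathbb Z)^n$, $\varphi=\mathrm{Id}$, $\mathcal A=\{0,\dots,m-1\}$, and $s_0$ uniform. Action $a$ sends $s=(s^1,\dots,s^n)$ to

$$s'=\big(s^2,\dots,s^n,\;ms^1+a\omega\big)+\frac\sigma n\,\xi \pmod 1,\qquad\omega=\frac{\sqrt5-1}2 .$$

The noises $\xi$ are independent, with a continuous density supported in $[-1,1]^n$. For $\sigma>0$, the continuous density assumption holds in the same sense as for `Torus`. For $n=1$ and $\sigma=0$, the dynamics is just $s'=ms+a\omega$ on the circle.

This environment is easy once the tolerance is known. Without noise, any goal can be reached within $\varepsilon_k$ from any state in $n(k+2)$ steps (Lemma 6).

## 2 The Dirac Policy at a Fixed Tolerance

Call a policy a *Dirac policy* if it depends on the history only through the vector $(q^*(s,a,g))_{a\in\mathcal A}$ at the current state $s$. This includes the greedy policy with a fixed or uniform tie-breaking rule, as well as softmax policies. For comparison, any policy that ignores the goal earns exactly $\lambda(\varepsilon)/(1-\gamma)$.

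**Theorem 1.** *Fix $m$, $\gamma$ and a tolerance $\varepsilon=m^{-k}$. For $\sigma>0$, let $\pi_\sigma$ be any Dirac policy of $\mathtt{Shift}(n,\sigma)$.*

*(a) For small noise, it does no better than ignoring the goal:*
$$\limsup_{\sigma\to0}J_\varepsilon(\pi_\sigma)\le\frac{\lambda(\varepsilon)}{1-\gamma}.$$

*(b) There is $\sigma_0>0$, independent of $n$, such that for all $n$ and all $0<\sigma\le\sigma_0$,*
$$r_\varepsilon(\pi_\sigma)\le\frac2{1-\gamma}\left(\frac{3}{\gamma^3(\gamma m)^k}\right)^{n}.$$

The proof is in Appendix B. If $\gamma m>1$ and $k$ is large enough, the bound in (b) decays exponentially with the dimension. Yet for each fixed $\sigma>0$, the greedy Dirac policy becomes optimal as $\varepsilon\to0$. The limits of small noise and small tolerance therefore do not commute.

The mechanism is as follows. For most goals, an exact hit is only possible after many steps. By then the dynamics has erased the leading digits of the current state, so $q^*$ does not depend on these digits. They are exactly the digits needed to come within $\varepsilon$ quickly. No sampling or approximation error is involved, so estimating $Q^*$ more accurately does not help.

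## 3 Lower Bounds for Every Policy

Theorem 1 leaves open the possibility of a better limit, obtained with another rescaling or another shape of reward. We now bound all policies at once.

### 3.1 The Tradeoff Between Tolerances

**Theorem 2.** *Consider $\mathtt{Shift}(1,\sigma)$ with $\gamma m>1$, and set*
$$p=\frac{\log m}{\log(\gamma m)}>1.$$
*There is a constant $C$, depending only on $m$ and $\gamma$, with the following properties.*

*(a) For every $\sigma\ge0$ and every policy $\pi$,*
$$\sum_{k\ge1\,:\;\sigma\le m^{-3k-3}}r_k(\pi)^p\le C .$$
*If $\sigma=0$, every policy therefore satisfies $r_\varepsilon(\pi)\to0$ as $\varepsilon\to0$.*

*(b) Let $\sigma=0$. For any numbers $c_k\ge0$ with $\sum_kc_k^p\le1$, some policy satisfies $r_k(\pi)\ge c_k/C$ for all $k$.*

The proof is in Appendix C. Without noise, a ratio of order $(\log\frac1\varepsilon)^{-\beta}$ at all small tolerances is thus attainable if and only if $\beta>1/p$. With small positive noise the density assumption holds, and every policy still has ratio $O\big((\log\frac1\sigma)^{-1/p}\big)$ at some tolerance.

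The reason is that a trajectory is nearly optimal for only a few tolerances, so a policy must share the goals out among the tolerances. It does best by giving each tolerance the goals that happen to be unusually easy for it. A fraction $w$ of the goals then yields a fraction of order $w^{1/p}$ of the optimal return.

**The loss is nearly the largest possible.** In any environment, the agent can draw $k$ with probability $w_k$ and follow an optimal policy for $\varepsilon_k$. This gives $r_k\ge w_k$ for all $k$, so no environment satisfies the noiseless bound (a) with an exponent below $1$. Our exponent $p$ tends to $1$ as $\gamma\to1$. With two actions and $\gamma=0.995$, it is below $1.01$.

### 3.2 Individual Goals and Time to Goal

Blier and Ollivier compare policies as $\varepsilon\to0$ separately for each state and goal. In this stronger sense, a deterministic policy loses a power of the value. Let $T_k^*$ be the smallest value of $T_k$ over all action sequences, for the given pair $(s_0,g)$.

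**Theorem 3.** *Consider $\mathtt{Shift}(1,0)$, with any $\gamma\in(0,1)$.*

*(a) For almost every $(s_0,g)$,*
$$\min_{\text{action sequences}}\ \limsup_{k\to\infty}\frac{T_k}{T_k^*}=4 .$$
*For such $(s_0,g)$, every deterministic policy $\pi$ and every $\beta\in(0,4)$, there are thus arbitrarily small $\varepsilon$ with $V^\pi_\varepsilon(s_0,g)\le V^*_\varepsilon(s_0,g)^{\beta}$.*

*(b) Over all randomized policies,*
$$\min_\pi\ \limsup_{k\to\infty}\frac{\mathbb E\,T_k}{\mathbb E\,T_k^*}=e .$$

The proof is in Appendix D. The constants $4$ and $e$ are those of online bidding (Chrobak et al., 2008), and the doubling strategy that attains $4$ is also classical for anytime algorithms (Russell and Zilberstein, 1991). Those models *assume* that each attempt starts from scratch. The new step is to derive this from the dynamics (Lemma 7). Visiting the goal at precisions $m^{-k_1},\dots,m^{-k_l}$ takes about $k_1+\dots+k_l$ steps, even when all the visits are planned together.

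This is a control analogue of a source that is not successively refinable (Equitz and Cover, 1991). Successive record approaches of the uncontrolled map $s\mapsto ms$ are studied by Bugeaud and Liao (2016).

## 4 When the Limit Exists

Say that an environment *has an infinitely sparse limit* if
$$\sup_\pi\ \liminf_{\varepsilon\to0}r_\varepsilon(\pi)=1.$$

### 4.1 Finite Mass Suffices

**Theorem 4.** *In every environment, $J^*_\varepsilon/\lambda(\varepsilon)$ converges to some $J^*\in[1,\infty]$ as $\varepsilon\to0$. If $J^*<\infty$, the environment has an infinitely sparse limit. This holds in each of the following cases:*

1. *the measure $\sup_aQ^*(s_0,a,\cdot)$ has finite expected mass;*
2. *$\gamma m<1$;*
3. *the environment is deterministic, at most $N_t$ states are reachable in $t$ steps from any state, and $\sum_t\gamma^tN_t<\infty$.*

The proof is in Appendix E. Together with Theorem 2, it locates the boundary. The quantity $\sup_\pi\liminf_\varepsilon r_\varepsilon(\pi)$ equals $1$ in every environment when $\gamma m<1$, and equals $0$ in $\mathtt{Shift}(1,0)$ when $\gamma m>1$. In particular, the infinite mass noticed by Blier and Ollivier cannot in general be dealt with by choosing another normalization.

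### 4.2 Orienting a Rigid Body

The `Shift` dynamics expands distances, but the obstruction does not need this. Let $\mathcal S=\mathcal G=\mathrm{SO}(3)$ and $\varphi=\mathrm{Id}$. Let $\mathcal A$ be a finite set of rotations closed under inverses, and let $s'=sa$. Every action is now an isometry and can be undone.

**Theorem 5.** *Assume that the matrices in $\mathcal A$ have algebraic entries.*

*(a) If $\mathcal A$ does not generate a dense subgroup, the environment has an infinitely sparse limit for every $\gamma$.*

*(b) If $\mathcal A$ generates a dense subgroup, there is $\gamma_0<1$ such that, for all $\gamma>\gamma_0$, every policy satisfies $\liminf_{\varepsilon\to0}r_\varepsilon(\pi)=0$.*

The proof is in Appendix F. It relies on the spectral gap theorem of Bourgain and Gamburd (2008) and Benoist and de Saxcé (2016). For $\gamma$ close to $1$, the limit thus fails exactly when every orientation can be approached arbitrarily well. By contrast, the actions of the noiseless `Torus` commute, so case 3 of Theorem 4 applies to it for every $\gamma$.

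## 5 Limitations and Future Work

All the results assume finitely many actions and uniform goals. We do not treat the critical case $\gamma m=1$, and we do not determine the best $\gamma_0$ in Theorem 5.

Theorems 3 and 5 concern noiseless environments. Theorems 1 and 2(a) allow noise that is small compared with the tolerance. Some restriction of this kind is necessary, because the greedy Dirac policy is asymptotically optimal for fixed noise. We have not optimized the restriction: our $\sigma_0$ is polynomial in $\varepsilon$, with an exponent that grows as $\gamma\to1$.

Theorem 1 does not cover rules that use the state to break ties in $q^*$. Such rules are covered only by the weaker bound of Theorem 2.

## 6 Conclusion

Goal reaching has an infinitely sparse limit whenever the optimal value measure has finite mass. As soon as $\gamma|\mathcal A|>1$, there is a simple environment in which every fixed policy loses an unbounded factor. Adding a little noise restores the limit, but the limit policy can then do no better at a given tolerance than ignoring the goal. In such environments the tolerance has to remain an input of the policy, like the goal itself.

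## A Basic Properties of the `Shift` Environment

Let $\Phi s=(s^2,\dots,s^n,ms^1)$, so that $\Phi^n=m\,\mathrm{Id}$. Given $s_0$ and a sequence of actions, let $x_t$ be the trajectory obtained with the same actions and no noise. For $n=1$,
$$x_t=m^ts_0+N\omega,$$
where $N\in\{0,\dots,m^t-1\}$ has the first $t$ actions as its digits in base $m$.

**Lemma 6.**

1. *For $M\ge1$, the real numbers $N\omega+i$, with $0\le N<M$ and $i\in\mathbb Z$, are at mutual distance at least $1/(3M)$. Every real number is within $3/M$ of one of them.*
2. *For all $s_0$, $g$ and $j$, some action sequence gives $\|x_{nj}-g\|\le3m^{-j}$.*
3. *For $t\le nL$, we have $\|s_t-x_t\|\le2\sigma m^L$. If $n=1$, then $\|s_t-x_t\|\le\sigma m^t$.*
4. *If $n=1$ and $t\ne t'$, then $m^ts_0-g$ and $m^{t'}s_0-g$ are independent and uniform.*

*Proof.* (1) Let $j\ge1$ and let $i$ be the integer nearest to $j\omega$. The roots of $X^2+X-1$ are the irrational numbers $\omega$ and $\omega-\sqrt5$. Therefore
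$$1\le|i^2+ij-j^2|=|i-j\omega|\,|i-j\omega+\sqrt5\,j|\le3j\,|i-j\omega|,$$
which gives the separation.

By Dirichlet's theorem, there are coprime $i,j$ with $1\le j\le M$ and $|j\omega-i|<1/M$. The inequality above forces $j>M/3$. For $0\le N<j$, the point $N\omega$ is within $1/M$ of $Ni/j$, and the points $Ni/j$ run through all multiples of $1/j$ modulo $1$. Since $\frac1{2j}+\frac1M\le\frac3M$, the second claim follows.

(2) In each round of $n$ steps, every coordinate is multiplied by $m$ once, receives one action, and returns to its place. After $j$ rounds, coordinate $i$ equals $m^js_0^i+N_i\omega$, and the integers $N_i<m^j$ can be chosen freely. Apply (1).

(3) The operator norm of $\Phi^i$ for the sup norm is $m^{\lceil i/n\rceil}$. Hence $\|s_t-x_t\|\le\frac\sigma n\sum_{i<t}m^{\lceil i/n\rceil}$, which gives both bounds.

(4) The map $(s_0,g)\mapsto(m^ts_0-g,\;m^{t'}s_0-g)$ has an integer matrix with nonzero determinant. It therefore preserves the uniform measure on the two-dimensional torus. ∎

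## B Proof of the Bound for Dirac Policies

We prove Theorem 1 by showing that many translates of $s_0$ lead to the same actions. Fix $L\ge1$ and let
$$H=\ker\Phi^{nL}=(m^{-L}\mathbb Z/\mathbb Z)^n.$$
With the same actions and noises, replacing $s_0$ by $s_0+u$ replaces $s_t$ by $s_t+\Phi^tu$.

**Most goals cannot be hit early.** Call $(s_0,g)$ *bad* if, for some $u\in H$ and some $t<nL$, a noiseless trajectory from $s_0+u$ is within $2\sigma m^L$ of $g$ at time $t$. Otherwise call it *good*. The good set is invariant under translating $s_0$ by $H$.

For $t<nL$, the kernel of $\Phi^t$ lies in $H$ and has $m^t$ elements, so $|\Phi^tH|=m^{nL-t}$. There are $m^t$ action sequences of length $t$. A union bound gives
$$\mathbb P(\text{bad})\le nL\,m^{nL}(4\sigma m^L)^n\le(8L\sigma m^{2L})^n .$$

**Invariance of $q^*$.** Let $(s_0,g)$ be good and let $u\in H$. We claim that
$$q^*(s+\Phi^tu,\cdot,g)=q^*(s,\cdot,g)\tag2$$
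for every $t$ and every state $s$ obtained from $s_0$ in $t$ steps, with any actions and any noises in $[-1,1]^n$.

By (1), $q^*$ depends on $s$ only through $\Phi s$. So (2) holds for $t\ge nL-1$, where $\Phi^{t+1}u=0$.

For smaller $t$ we use downward induction. We have $f(g\mid s,a)=f(g\mid s+\Phi^tu,a)=0$. Indeed, otherwise $g$ could be reached at time $t+1<nL$ from $s_0$ or from $s_0+u$, and the pair would be bad by Lemma 6(3). The expectations in (1) at the two states agree by the induction hypothesis, applied to each value of the noise. This proves (2).

**Averaging over translates.** By (2), for a good pair, the runs of a Dirac policy from $s_0$ and from $s_0+u$ can be coupled so that they take the same actions. The pair $(s_0+u,g)$ has the same law as $(s_0,g)$. Therefore, for $u$ uniform in $H$ and independent of the run,
$$\mathbb P(\text{good},\ \|s_t-g\|\le\varepsilon)=\mathbb P(\text{good},\ \|s_t+\Phi^tu-g\|\le\varepsilon).$$

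Let $j=\lceil t/n\rceil$ and suppose $j\le L$. The point $\Phi^tu$ is uniform on the group $\Phi^tH$, which contains the grid $\Phi^{nj}H=(m^{j-L}\mathbb Z/\mathbb Z)^n$. A ball of radius $\varepsilon$ contains at most a fraction $(2\varepsilon+m^{j-L})^n$ of any translate of this grid. Hence
$$\mathbb P(\|s_t-g\|\le\varepsilon)\le\big(2\varepsilon+m^{\lceil t/n\rceil-L}\big)^n+(8L\sigma m^{2L})^n .\tag3$$
This bound is trivial for $j>L$, so it holds for all $t$.

**Proof of (a).** Let $\sigma\to0$ and then $L\to\infty$ in (3). For each $t$, the limit superior of the left side is at most $(2\varepsilon)^n=\lambda(\varepsilon)$. Summing with the weights $\gamma^t$ gives (a), by dominated convergence.

**Proof of (b).** Choose $L\ge k+3$ with $\gamma^{L-k}\le\varepsilon$, and set $\sigma_0=\varepsilon/(8Lm^{2L})$. We use (3) for $t\le n(L-k)$ and the bound $1$ for larger $t$. This gives
$$J_\varepsilon(\pi_\sigma)\le\frac{(3\varepsilon)^n+\varepsilon^n+\gamma^{n(L-k)}}{1-\gamma}\le\frac{2(3\varepsilon)^n}{1-\gamma}.$$
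By Lemma 6, some sequence of $n(k+3)$ actions surely ends within $3m^{-k-3}+2\sigma m^L\le\varepsilon$ of the goal. So $J^*_\varepsilon\ge\gamma^{n(k+3)}$, and dividing the two bounds gives (b). ∎

## C Proof of the Tradeoff Between Tolerances

We prove Theorem 2. Here $n=1$, and $C$ denotes constants that depend only on $m$ and $\gamma$. Let $p'$ be the conjugate exponent of $p$. Then
$$m^{1/p}=\gamma m,\qquad\gamma^{-p'}=m .$$

Call $k\ge1$ *admissible* if $\sigma\le m^{-3k-3}$. For such $k$, Lemma 6 gives $k+3$ actions that surely end within $3m^{-k-3}+m^{-2k}\le m^{-k}$ of the goal. Thus
$$J^*_{\varepsilon_k}\ge\gamma^{k+3}.\tag4$$
If $\sigma=0$, a union bound over action sequences also gives
$$J^*_{\varepsilon_k}\le\sum_t\gamma^t\min(1,2m^{t-k})\le\Big(\frac2{\gamma m-1}+\frac1{1-\gamma}\Big)\gamma^k.\tag5$$

### C.1 The Bound for Every Policy

Let $b_k\ge0$ be supported on a finite set $\mathcal K$ of admissible indices, with $\|b\|_{p'}\le1$. By duality, it suffices to show that $\sum_kb_kr_k(\pi)\le C$. We have $J_{\varepsilon_k}(\pi)\le\mathbb E[\gamma^{T_k}]/(1-\gamma)$. By (4), it therefore suffices to bound the expectation of
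$$Z=\sum_{k\in\mathcal K}b_k\gamma^{T_k-k}.$$

**Grouping the tolerances by hitting time.** The terms with $T_k>2k$ add up to at most $\sum_k\gamma^k\le C$. Among the remaining indices, let $t_1<t_2<\cdots$ be the distinct values of $T_k$, and let $k_i$ be the largest remaining index with $T_k=t_i$. Since $T_k$ is nondecreasing in $k$, we have $k_1<k_2<\cdots$.

Set $B_k=\sum_{j\le k}b_j\gamma^{k-j}$. Young's inequality gives $\|B\|_{p'}\le1/(1-\gamma)$, and
$$Z\le C+\sum_iB_{k_i}\gamma^{t_i-k_i}.\tag6$$
Since $t_i\le2k_i$ and $k_i$ is admissible, Lemma 6(3) gives $\|x_{t_i}-g\|\le2m^{-k_i}$.

**An earlier visit makes a later one unlikely.** We define events that depend only on $(s_0,g)$.

- $E^0_{t,k}$ is the event that some action sequence has $\|x_t-g\|\le2m^{-k}$.
- For $l\ge1$, $E^l_{t,k}$ is the event that some action sequence has both $\|x_t-g\|\le2m^{-k}$ and $\|x_{t'}-g\|\le2m^{-l}$, for some $t'<t$ with $t'\le2l$.

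We take a union bound over the $m^t$ action sequences and over $t'$, and use Lemma 6(4). For all $l\ge0$, this gives
$$\mathbb P(E^l_{t,k})\le w_l\,m^{t-k},\qquad w_l=16(2l+1)m^{-l}.$$

Let
$$M_l=\sup_{t,k}\,B_k\gamma^{t-k}\,\mathbf 1_{E^l_{t,k}}.$$
With $k_0=0$, the $i$-th term of the sum in (6) is at most $M_{k_{i-1}}$. The indices $k_{i-1}$ are distinct, so $Z\le C+\sum_{l\ge0}M_l$.

For $z>0$, the inequality $B_k\gamma^{t-k}>z$ is equivalent to $m^{t-k}<(B_k/z)^{p'}$. Summing a geometric series in $t$, and then summing over $k$, we get
$$\mathbb P(M_l>z)\le2w_l\,\|B\|_{p'}^{p'}\,z^{-p'}.$$
Since $p'>1$, integrating in $z$ gives $\mathbb E M_l\le Cw_l^{1/p'}$. This is summable in $l$. Hence $\mathbb EZ\le C$, which proves the inequality in (a).

If $\sigma=0$, all indices are admissible, so $r_k(\pi)\to0$. For $\varepsilon_{k+1}\le\varepsilon\le\varepsilon_k$, monotonicity in the tolerance and (4)–(5) give $r_\varepsilon(\pi)\le Cr_k(\pi)$. Thus $r_\varepsilon(\pi)\to0$. ∎

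### C.2 A Matching Policy

Let $\sigma=0$. By (5), it suffices to find a policy with $J_{\varepsilon_k}(\pi)\ge\gamma^kc_k/(6m)$ whenever $c_k>0$. For such $k$, let $j_k$ be the integer with
$$\frac{c_k^p}{6m}<m^{-j_k}\le\frac{c_k^p}6 .$$

If $j_k>k$, then $c_k\le6(\gamma m)^{-k}$. The reward at time $0$ already gives every policy a return of at least $2m^{-k}\ge\gamma^kc_k/3$.

For the other indices, let $t_k=k-j_k\ge0$. Let $E_k$ be the event that some sequence of $t_k$ actions ends within $m^{-k}$ of $g$. By Lemma 6(1), the $m^{t_k}$ corresponding arcs have disjoint interiors. So $\mathbb P(E_k)=2m^{-j_k}$, and $\sum_k\mathbb P(E_k)\le1/3$.

The policy finds the smallest $t_k$ among the events $E_k$ that hold. It plays the action sequence of that length which ends closest to $g$. It acts arbitrarily afterwards, or if no event holds.

This policy is within $m^{-k}$ of the goal at time $t_k$ whenever $E_k$ holds and no $E_l$ with $t_l<t_k$ holds. By Lemma 6(4), each such $E_l$ is independent of $E_k$. This situation therefore has probability at least $\frac23\mathbb P(E_k)\ge m^{-j_k}$. Hence
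$$J_{\varepsilon_k}(\pi)\ge\gamma^{k-j_k}m^{-j_k}=\gamma^k\,(m^{-j_k})^{1/p}\ge\frac{\gamma^kc_k}{6m}.\qquad∎$$

## D Proof of the Bounds on Time to Goal

Here $n=1$ and $\sigma=0$.

### D.1 The Costs of Successive Visits Add Up

**Lemma 7.** *For almost every $(s_0,g)$ and every $\eta\in(0,1)$, there is $C=C(s_0,g,\eta)\ge0$ with the following property. Suppose that an action sequence satisfies $\|s_{t_i}-g\|\le m^{-k_i}$ for times $t_1<\dots<t_l$ and integers $1\le k_1<\dots<k_l$. Then*
$$t_l\ge(1-\eta)(k_1+\dots+k_l)-C.$$

*Proof.* We first show that two visits cannot be very close in time. This allows a first moment bound for any number of visits.

**Gaps between visits.** For $d\ge1$, consider the goals $g$ such that $\|(m^d-1)g+N\omega\|<m^{-d}d^{-2}$ for some $0\le N<m^d$. They form a set of measure at most $2d^{-2}$. For almost every $g$, none of these norms vanishes. By the Borel–Cantelli lemma, almost every $g$ therefore has a constant $c\in(0,1]$ with
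$$\|(m^d-1)g+N\omega\|\ge c\,m^{-d}d^{-2}\qquad\text{for all }d\ge1,\ 0\le N<m^d .$$
Fix such a goal.

Suppose $s_t$ and $s_{t+d}=m^ds_t+N\omega$ are both within $m^{-k}$ of $g$. Then $\|(m^d-1)g+N\omega\|\le2m^{d-k}$, so $m^{k-2d}\le2d^2/c$. Treating the cases $d\le k$ and $d>k$ separately, we obtain
$$1+m^{k-2d}\le3k^2/c.\tag7$$
We only need to consider *patterns* $(t_i,k_i)_{i\le l}$ that satisfy (7) with $k=k_i$ and $d=t_{i+1}-t_i$, for each $i<l$.

**The probability of one pattern.** Fix such a pattern and let $K=\sum_ik_i$. Let $I_i$ be the arc of radius $m^{-k_i}$ around $g$. For each action sequence of length $t_i$, restrict Lebesgue measure to the initial states for which the first $i$ visits occur, and push it forward by $s_0\mapsto s_{t_i}$. Let $\mu_i$ be the sum of these measures. It is supported on $I_i$. Let $D_i$ be the essential supremum of its density, so that $D_1\le m^{t_1}$.

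Put $d=t_{i+1}-t_i$. The measure $\mu_{i+1}$ is the restriction to $I_{i+1}$ of the sum, over $0\le N<m^d$, of the images of $\mu_i$ under $y\mapsto m^dy+N\omega$. Its density at $x$ is therefore at most
$$D_i\,m^{-d}\;\#\{(N,y):y\in I_i,\ m^dy+N\omega=x\bmod1\}.$$
After lifting $I_i$ to the real line, each such pair corresponds to a distinct number $N\omega+j$, with $j\in\mathbb Z$, in a fixed interval of length $2m^{d-k_i}$. By Lemma 6(1), there are at most $1+6m^{2d-k_i}$ of these. With (7), this gives
$$D_{i+1}\le D_i\,m^{d-k_i}\,(m^{k_i-2d}+6)\le D_i\,m^{d-k_i}\cdot\frac{18K^2}c .$$
The initial states from which some action sequence realizes the pattern thus have measure at most
$$\mu_l(I_l)\le2m^{-k_l}D_l\le2\,m^{t_l-K}\,(18K^2/c)^l .$$

**Summing over patterns.** The $k_i$ are distinct positive integers, so $l\le\sqrt{2K}$. For a given $K$, there are $\exp(O(\sqrt K\log K))$ patterns with $t_l\le(1-\eta)K$. The initial states that realize at least one of them have measure at most $m^{-\eta K}\exp(O(\sqrt K\log K))$, which is summable in $K$.

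By the Borel–Cantelli lemma, almost every $s_0$ realizes such patterns for only finitely many $K$. Take for $C$ any upper bound on these values. Applying this to every rational $\eta$ and using Fubini's theorem proves the lemma. ∎

### D.2 Proof of Theorem 3

The remaining arguments adapt the classical ones for online bidding. Fix $(s_0,g)$ as in Lemma 7. The case $l=1$ of the lemma, together with $T_k^*\le k+2$, gives $T_k^*/k\to1$. By bounded convergence, $\mathbb ET_k^*/k\to1$ as well.

Take an action sequence for which every $T_k$ is finite. Let $t_1<t_2<\cdots$ be the distinct values of $T_k$, and let $k_i$ be the largest $k$ with $T_k=t_i$. Set $k_0=0$ and $S_i=k_1+\dots+k_i$. Lemma 7 gives
$$T_k\ge(1-\eta)S_i-C\qquad\text{for }k_{i-1}<k\le k_i.\tag8$$

**Proof of (a).** Suppose that $\limsup_kT_k/k<\beta<4$. Apply (8) at $k=k_i+1$, with $\eta$ small. For all large $i$, we get
$$S_{i+1}\le\beta k_i=\beta(S_i-S_{i-1}).$$
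The ratios $z_i=S_i/S_{i-1}$ then satisfy $z_{i+1}\le\beta(1-1/z_i)\le\frac\beta4z_i$. So $z_i\to0$, which contradicts $z_i>1$.

Conversely, in phase $j=0,1,\dots$, use $2^j+2$ steps to come within $m^{-2^j}$ of the goal. This gives $T_k\le4k+O(\log k)$.

The statement about values follows from $V^\pi_{\varepsilon_k}\le\gamma^{T_k}/(1-\gamma)$ and $V^*_{\varepsilon_k}\ge\gamma^{T_k^*}$.

**Proof of (b).** Let $y_i=k_i+1$. Summing (8) and exchanging the order of summation gives
$$\sum_{k=1}^K\frac{T_k}{k(k+1)}\ge(1-\eta)\sum_{i:\,k_{i-1}<K}k_i\Big(\frac1{y_{i-1}}-\frac1{K+1}\Big)-C\ge(1-\eta)^2\sum_{i:\,y_{i-1}\le\eta(K+1)}\frac{k_i}{y_{i-1}}-C.$$

We have $k_i/y_{i-1}\ge(1-\eta)\,y_i/y_{i-1}-\mathbf 1_{y_i<1/\eta}$, and the indicator is nonzero for at most $1/\eta$ indices. We also have $z\ge e\log z$ for $z>0$. The logarithms of the ratios $y_i/y_{i-1}$ telescope, so the last sum is at least $(1-\eta)\,e\log(\eta(K+1))-1/\eta$. Since $\eta$ is arbitrary,
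$$\liminf_{K\to\infty}\frac1{\log K}\sum_{k=1}^K\frac{T_k}{k(k+1)}\ge e .$$
This also holds when some $T_k$ is infinite, so it holds almost surely under any policy. Fatou's lemma gives the same inequality for $\mathbb ET_k$. Hence $\limsup_k\mathbb ET_k/k\ge e$.

Conversely, draw $U$ uniformly in $[0,1]$. In phase $j=0,1,\dots$, use at most $e^{j+U}+3$ steps to reach precision $m^{-\lceil e^{j+U}\rceil}$. For the first $j$ with $e^{j+U}\ge k$, the ratio $e^{j+U}/k$ has the law of $e^U$, whose mean is $e-1$. Summing the lengths of the phases,
$$\mathbb ET_k\le\frac e{e-1}\,(e-1)\,k+O(\log k)=ek+O(\log k).\qquad∎$$

## E Proof of the Existence of the Limit

We prove Theorem 4 using importance weights evaluated at the achieved goal, as in hindsight policy gradients (Rauber et al., 2019). Let $\mathbb E_0$ denote expectation under uniformly random actions, and let $h_i$ be the history up to $s_i$. Define
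$$\Lambda_t^\pi(g)=\prod_{i<t}m\,\pi(a_i\mid h_i,g),\qquad J(\pi)=\sum_t\gamma^t\,\mathbb E_0\big[\Lambda^\pi_t(\varphi(s_t))\big],\qquad J^*=\sup_\pi J(\pi).$$
The term $t=0$ shows that $J^*\ge1$.

The goal space is a group with an invariant distance. Let $B_\varepsilon$ be the ball of radius $\varepsilon$ around its identity. A change of measure and the substitution $g=\varphi(s_t)u$ give
$$\frac{J_\varepsilon(\pi)}{\lambda(\varepsilon)}=\sum_t\gamma^t\,\mathbb E_0\Big[\frac1{\lambda(\varepsilon)}\int_{B_\varepsilon}\Lambda_t^\pi(\varphi(s_t)u)\,\lambda(\mathrm du)\Big].\tag9$$

**Upper bound.** The right side of (9) is the average over $u\in B_\varepsilon$ of $J(\pi^u)$, where $\pi^u(\cdot\mid h,g)=\pi(\cdot\mid h,gu)$. Hence $J^*_\varepsilon/\lambda(\varepsilon)\le J^*$ for every $\varepsilon$.

**Lower bound.** If $\pi$ is continuous in $g$, Fatou's lemma in (9) gives $\liminf_\varepsilon J_\varepsilon(\pi)/\lambda(\varepsilon)\ge J(\pi)$. It remains to show that $J^*$ is the supremum of $J$ over such policies.

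Fix a policy $\pi$ and a horizon $R$. For $i<R$, let $\nu_i$ be the sum, over $i<t\le R$, of the laws of $(h_i,\varphi(s_t))$ under $\mathbb E_0$. Linear combinations of functions $\mathbf 1_E(h)\psi(g)$, with $\psi$ continuous, are dense in $L^1(\nu_i)$. Approximate $\pi$ at step $i$ by such combinations, and project onto the probability simplex.

This gives policies that are continuous in $g$ and converge to $\pi$ in $\nu_i$-measure for each $i<R$. By bounded convergence, the terms $t\le R$ in their value of $J$ converge to those of $\pi$. Since $\pi$ and $R$ are arbitrary, continuous policies have supremum $J^*$.

Thus $J^*_\varepsilon/\lambda(\varepsilon)\to J^*$. If $J^*<\infty$, a continuous policy satisfies $\liminf_\varepsilon r_\varepsilon(\pi)\ge J(\pi)/J^*$, and this can be made arbitrarily close to $1$.

**The three cases.** On every set, a supremum of measures is at least as large as each of them. By induction on the horizon, $V^*_\varepsilon(s,g)$ is therefore at most the mass that $\sup_aQ^*(s,a,\cdot)$ gives to the ball of radius $\varepsilon$ around $g$. Integrating over $g$ and $s_0$ proves case 1.

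In case 2, the bound $\Lambda_t^\pi\le m^t$ gives $J^*\le1/(1-\gamma m)$. In case 3, a union bound gives $J_\varepsilon^*\le\lambda(\varepsilon)\sum_t\gamma^tN_t$. ∎

## F Proof of the Dichotomy for Rotations

**Proof of Theorem 5(a).** A proper closed subgroup of $\mathrm{SO}(3)$ is finite, or is isomorphic to $\mathrm{SO}(2)$ or $\mathrm O(2)$. The group generated by $\mathcal A$ therefore has an abelian subgroup of finite index. It is finitely generated, so it has polynomial growth, and case 3 of Theorem 4 applies. ∎

For part (b) we use the following result of Bourgain and Gamburd (2008), in the generality given by Benoist and de Saxcé (2016).

> Let $\mathcal A\subset\mathrm{SO}(3)$ be finite and closed under inverses. Suppose that its elements have algebraic entries and generate a dense subgroup. Then there is $\rho<1$ such that the operator $P\psi(x)=\frac1m\sum_{a\in\mathcal A}\psi(xa)$ satisfies $\langle P\psi,\psi\rangle\le\rho\|\psi\|^2$ for every $\psi\in L^2(\lambda)$ of mean zero.

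We may take $\rho\ge0$. If $\lambda(U)\le\frac12$, applying this to $\mathbf 1_U-\lambda(U)$ gives $\langle P\mathbf 1_U,\mathbf 1_U\rangle\le\frac{1+\rho}2\lambda(U)$. Hence some $a\in\mathcal A$ satisfies
$$\lambda(U\cup Ua)\ge\theta\,\lambda(U),\qquad\theta=1+\frac{1-\rho}2.\tag{10}$$

**Proof of Theorem 5(b).** Set $\gamma_0=1/\theta$ and let $\gamma>\gamma_0$. We show that a policy with ratio bounded below would visit two different points very close to the goal within a bounded time.

**The median optimal time.** Let $W_t$ be the set of products of at most $t$ actions, and let $U_t(\varepsilon)$ be its closed $\varepsilon$-neighborhood. If $T_\varepsilon\le t$, then the uniform element $g^{-1}s_0$ lies in $U_t(\varepsilon)$.

We have $U_{t+1}(\varepsilon)\supset U_t(\varepsilon)\cup U_t(\varepsilon)a$ for every action $a$. By (10), the time
$$\tau(\varepsilon)=\min\{t:\lambda(U_t(\varepsilon))>\tfrac12\}$$
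is finite, and
$$\lambda\big(U_{\tau(\varepsilon)-i}(\varepsilon)\big)\le\theta^{-i}\qquad\text{for }0\le i\le\tau(\varepsilon).\tag{11}$$
Moreover $J^*_\varepsilon\ge\frac12\gamma^{\tau(\varepsilon)}$, and $\tau(\varepsilon)$ increases to infinity as $\varepsilon$ decreases to $0$.

Take a maximal subset of $W_t$ with mutual distances greater than $\varepsilon$. The balls of radius $\varepsilon/2$ around its points are disjoint, and those of radius $2\varepsilon$ cover $U_t(\varepsilon)$. So $\lambda(U_t(\varepsilon/2))\ge c_0\,\lambda(U_t(\varepsilon))$ for an absolute constant $c_0>0$. Taking $t=\tau(\varepsilon)$ and applying (11) at $\varepsilon/2$, we get a constant $C_0$ with
$$\tau(\varepsilon/2)\le\tau(\varepsilon)+C_0.\tag{12}$$

**A competitive policy often arrives near the median time.** Suppose that $r_\varepsilon(\pi)\ge r>0$ for all small $\varepsilon$. Then
$$\mathbb E\big[\gamma^{T_\varepsilon-\tau(\varepsilon)}\big]\ge\frac{r(1-\gamma)}2.$$
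By (11), the event $|T_\varepsilon-\tau(\varepsilon)|>j$ contributes at most $\gamma^j+\sum_{i>j}(\gamma\theta)^{-i}$ to this expectation. This tends to $0$ as $j\to\infty$. So there are $j$ and $c>0$ such that, for all small $\varepsilon$,
$$\mathbb P\big(|T_\varepsilon-\tau(\varepsilon)|\le j\big)\ge c.\tag{13}$$

**Two visits in bounded time.** Fix an integer $l>1/c$ and set $R=l(2j+C_0)+2j$. Starting from any small $\delta_1$ and halving repeatedly, (12) provides tolerances $\delta_1>\dots>\delta_l$ with
$$2j<\tau(\delta_{i+1})-\tau(\delta_i)\le2j+C_0 .$$
Since $lc>1$, two of the $l$ events in (13) intersect. Some trajectory therefore satisfies
$$T_{\delta_i}<T_{\delta_{i'}}\le T_{\delta_i}+R\qquad\text{for some }i<i'.$$

The states at these two times are different, because only the second is within $\delta_{i'}$ of $g$. Both are within $\delta_1$ of $g$. So $W_R$ contains an element other than the identity within $2\delta_1$ of the identity. But $W_R$ is a finite set that does not depend on $\delta_1$, and $\delta_1$ can be arbitrarily small. This is a contradiction. ∎
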